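\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dnorm}[1]{\left\|#1\right\|_\star}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\Avg}{\mathsf{Avg}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{Gradient Compression in Every Norm:\\ Optimal Averaging and Normalized Methods\\ under $(L_0,L_1)$-Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many bits are needed to average vectors held by different clients when the vectors and the error are measured in an arbitrary norm on $\R^d$. This problem underlies gradient compression for normalized methods, which are now run in many non-Euclidean geometries. In a general norm independent errors need not cancel, and the standard reductions use about $\min\{nd,\,d^2/\epsilon^2\}$ bits to average $n$ unit vectors to accuracy $\epsilon$. We prove that the answer is $\widetilde\Theta(\min\{nd,\,d/\epsilon^2\})$ \emph{for every norm}. The upper bound takes one round, and the lower bound allows unlimited interaction. The main step shows that $N$ samples from any distribution on the unit ball, each compressed to $O(\log d)$ bits on average, determine its mean to within $O(\sqrt{d/N}\log^3 d)$. We then give a normalized method for heterogeneous nonconvex problems that are $(L_0,L_1)$-smooth in an arbitrary norm. With exact gradients it keeps the iteration count $K$ of the uncompressed method and reduces the total uplink from order $ndK$ to $\widetilde O(nd+\sqrt n\,dK)$ bits. Stochastic gradients are covered as well. The results concern communication only, and we do not claim that the encoder or the decoder is computationally efficient.
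\end{abstract}

\tableofcontents

\section{Introduction}

Large models are trained on many machines, each of which holds part of the data. In every iteration a server needs the average of the local gradients. With $n$ clients and $d$ parameters, collecting them takes order $nd$ bits, and this traffic often limits the speed of training.

Compression shortens the messages, and error feedback \citep{seide,ef21} keeps the resulting errors from accumulating. The classical theory of these methods assumes that gradients are Lipschitz in the Euclidean norm. Deep learning has moved away from this setting in two ways. First, the curvature of neural losses grows with the gradient, which led to $(L_0,L_1)$-smoothness \citep{zhang,chen} and to normalized updates. Second, the normalization is often non-Euclidean: sign descent \citep{signsgd} measures gradients in $\ell_1$, Muon \citep{muon} measures them in the nuclear norm, and layer-wise methods combine several norms \citep{gluon}.

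\citet{khirirat} proved that normalized error feedback converges under $(L_0,L_1)$-smoothness with heterogeneous data, and \citet{efmuon} extended this to arbitrary norms. These guarantees do not show that compression saves communication. When a sparsifier keeps a fraction $\alpha$ of the coordinates, the iteration bound grows by the factor $1/\alpha$, and the total stays the same.

In Euclidean space a saving is available. Independent errors shrink by the factor $\sqrt n$ when they are averaged, and MARINA \citep{marina} turns this into a $\sqrt n$-fold reduction of the uplink. The cancellation fails in general norms. If $n\le d$ and client $i$ holds $\pm e_i$ with a random sign, then the average has $\ell_1$-norm one, and ignoring half of the clients causes error $1/2$. One can pass to the nearest Euclidean norm by John's theorem, but this multiplies the number of bits by as much as $d$. We are thus led to ask: \emph{how many bits does averaging cost in a general norm, and can compression provably reduce the communication of normalized methods in every geometry?}

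\subsection{Contributions}

\paragraph{$\bullet$ Mean estimation in every norm.}
For every norm we construct an encoder with $O(\log d)$ expected bits per vector, and a decoder that estimates the mean from $N$ encoded samples with error $O(\sqrt{d/N}\log^3 d)$ (Theorem~\ref{thm:main}). No symmetry, smoothness or type condition is imposed on the norm. In $\ell_1$, even uncompressed samples cannot beat the rate $\sqrt{d/N}$ for $N\ge d$.

\paragraph{$\bullet$ The cost of averaging does not depend on the norm.}
Averaging $n$ unit vectors to accuracy $\epsilon$ takes $\widetilde O(d\min\{n,\epsilon^{-2}\})$ bits in one round (Theorem~\ref{thm:avg}). In each individual norm, every interactive protocol needs $\Omega(d\min\{n,\epsilon^{-2}\})$ bits (Theorem~\ref{thm:lower}).

\paragraph{$\bullet$ Communication savings under generalized smoothness.}
We give a normalized method that saves a factor $\sqrt n$ of the uplink per iteration in every norm, up to logarithms, without increasing the order of the iteration count (Theorem~\ref{thm:opt}). No norm-equivalence constant enters the bound. Its cost of tracking the average gradient is optimal up to logarithms (Proposition~\ref{prop:track}).

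\paragraph{$\bullet$ Stochastic gradients.}
Gradient noise of size $\sigma$ adds at most $\widetilde O(d\sigma^2/\epsilon^2)$ bits per iteration, summed over all clients. This holds even in norms where averaging out the noise takes $d\sigma^2/\epsilon^2$ samples.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\bf Method & \bf Norm & \bf Smoothness & \bf Total uplink\\ \hline
Normalized EF21 \citep{khirirat} & Euclidean & $(L_0,L_1)$ & $ndK$\\
EF21-Muon \citep{efmuon} & any & $L$, $(L_0,L_1)$ & $ndK$\\
MARINA \citep{marina} & Euclidean & $L$ & $nd+\sqrt n\,dK$\\
\textbf{New} (Algorithm~\ref{alg:opt}) & any & $(L_0,L_1)$ & $nd+\sqrt n\,dK$\\ \hline
\end{tabular}
\caption{Guaranteed communication for reaching an $\epsilon$-stationary point with exact gradients, up to logarithms. Here $K=O(1/\epsilon^2)$ is the iteration bound without compression. An $\alpha$-contractive compressor is charged $\alpha d$ numbers per message, as for Top-$k$. The EF21-Muon entry uses its $L$-smooth bound, and the MARINA entry assumes $n\le d^2$.}
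\end{table}

\section{Related Works}

\paragraph{Error feedback and generalized smoothness.}
Error feedback goes back to \citet{seide}, and EF21 \citep{ef21} removed the need for bounded heterogeneity. Our starting point is the work of \citet{khirirat}, whose assumptions we adopt with the Euclidean norm replaced by an arbitrary one. \citet{efmuon} analyze error feedback with non-Euclidean steps and compressors. \citet{qian} combine layer-wise non-Euclidean steps with compression and variance reduction, and report improved communication under certain conditions. These papers take the compressor as given, whereas we construct one for each norm and count bits.

\paragraph{Distributed mean estimation.}
The Euclidean cost $d/\epsilon^2$ is known \citep{suresh}, as are interactive lower bounds for Gaussian means \citep{garg,braverman}. Special norms admit special schemes, such as quantizers for $\ell_p$ \citep{mayekar,davies} and the sampling of coordinates or singular pairs \citep{atomo}. The latter already gives the rate of Theorem~\ref{thm:avg} for the $\ell_1$ and nuclear norms. General norms have been studied in the statistical query model. There John's theorem loses a factor $\sqrt d$ in accuracy, and a polynomial loss is unavoidable for some norms \citep{fgv,li}. For communication, the general bounds we know are $O(nd\log(2/\epsilon))$ from nets and $\widetilde O(d^2/\epsilon^2)$ from John's theorem.

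\paragraph{Sources of the techniques.}
We use the $\ell$-position, Pisier's argument for $K$-convexity, and Milman's quotient of subspace theorem \citep{pisier,milman}. Sending a noisy sample by rejection sampling is standard \citep{harsha}. Gaussian noise followed by denoising appears in private query release \citep{ntz} and in stochastic localization \citep{eldan,elalaoui}. Randomized multilevel estimators are due to \citet{rhee} and others, and \citet{zukerman} apply them to compression. Gaussian-smoothed potentials come from online learning \citep{abernethy}. Our decoder is built from bagging \citep{breiman}, and its analysis is related to decoupling by polynomial interpolation \citep{odonnell}. Dyadic trees of gradient differences were used in private optimization \citep{asi,arora}. The $\sqrt n$ cost of tracking, and the conditional independence argument behind our lower bounds, are known for distributed counters \citep{huang,woodruff}. To our knowledge, the two central steps, Lemmas~\ref{lem:absorb} and~\ref{lem:bag}, are new.

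\section{Preliminaries}

\paragraph{Notations.}
Gradients are measured in an arbitrary norm $\norm{\cdot}$ on $\R^d$ with unit ball $B$. Steps are measured in the dual norm $\dnorm{\cdot}$, and $|\cdot|$ is the Euclidean norm. The letters $Z,Z'$ denote fresh standard Gaussian vectors, $m(\mu)$ is the mean of a distribution $\mu$, and $\Lambda=\log_2(2d)$. Mutual information $I$ is in nats. Positive constants $c,C$ are universal and may change from line to line. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of logarithms of $n$, $d$ and the inverse relative accuracy. They hide nothing that depends on the norm.

\paragraph{Communication model.}
The clients and the server know the norm and share randomness. In each round a client may send a message or remain silent. The cost of a protocol is the expected length of a prefix-free binary description of its transcript, so identifying the speakers is paid for. The output is a function of the transcript and the shared randomness. In the lower bounds, all messages are visible to everyone and the number of rounds is unlimited.

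\paragraph{Problem formulation.}
In the \emph{averaging problem}, client $i$ holds $v_i\in\R^d$ and the server must estimate $\bar v=\frac1n\sum_i v_i$. In the \emph{optimization problem}, client $i$ holds a continuously differentiable function $f_i$, and the goal is a point with a small gradient of
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x).
\]

\paragraph{Assumptions.}
The following conditions are needed only for optimization.

\begin{assumption}[Lower boundedness]\label{as:lb}
Each $f_i^{\inf}=\inf_x f_i(x)$ is finite.
\end{assumption}

We write $f^{\inf}=\inf_x f(x)$ and $\delta=\frac1n\sum_i(f^{\inf}-f_i^{\inf})\ge0$, and we fix $\Delta>0$ with $f(x^0)-f^{\inf}\le\Delta$.

\begin{assumption}[Generalized smoothness]\label{as:sm}
There are $L_0>0$ and $L_1\ge0$ such that for all $i,x,y$,
\[
\norm{\nabla f_i(x)-\nabla f_i(y)}\le\Big(L_0+L_1\sup_{u\in[x,y]}\norm{\nabla f_i(u)}\Big)\dnorm{x-y}.
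\]
\end{assumption}

This is the symmetric condition of \citet{chen}, stated for a general norm.

\begin{assumption}[Bounded variance]\label{as:var}
Client $i$ can draw independent unbiased estimates $\nabla f_i(x;\xi)$ of $\nabla f_i(x)$ with $\E\norm{\nabla f_i(x;\xi)-\nabla f_i(x)}^2\le\sigma^2$.
\end{assumption}

Let $\mathsf T$ be the least number such that $\E\|\sum_j r_j\|^2\le \mathsf T^2\sum_j\E\norm{r_j}^2$ for all independent centered vectors $r_j$. Then $\mathsf T=1$ for the Euclidean norm, and $\mathsf T\le\sqrt d$ always, by John's theorem.

\section{Optimal Averaging in Every Norm}

The encoder adds Gaussian noise whose shape is given by a classical theorem.

\begin{fact}[$\ell$-position; \citealp{ftj}; \citealp{pisier}, Chapters 2 and 3]\label{fact:ell}
There is an invertible matrix $A$ with $\E\norm{AZ}=1$ and $\E\dnorm{A^{-\top}Z}\le Cd\Lambda$.
\end{fact}

Fix such an $A$, and let $w=2^J$ be the least power of two with $w\ge\max\{2,d,\E\|A^{-\top}Z\|_\star\}$. Thus $w\le Cd\Lambda$ and $J\le C\Lambda$. A \emph{packet} of a vector $v\in B$ is the random pair
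\begin{equation}\label{eq:packet}
\big(j,\;v+2^jAZ\big),\qquad\text{where level } j\in\{0,\dots,J\}\text{ has probability } p_j=\frac{2^j}{2w-1}.
\end{equation}
Most packets are very noisy and cheap to send. Accurate packets are expensive and rare.

\begin{theorem}[Mean estimation from packets]\label{thm:main}
Let $\norm{\cdot}$ be any norm on $\R^d$.
\begin{enumerate}
\item[(a)] With shared randomness, a client holding any $v\in B$ can deliver an exact sample of \eqref{eq:packet} by a prefix-free message of expected length at most $C\Lambda$.
\item[(b)] For every $N\ge1$ there is a measurable decoder $\cD_N$ with values in $B$ such that, for every distribution $\mu$ on $B$, independent packets $P_1,\dots,P_N$ of independent samples from $\mu$ satisfy
\[
\E\norm{\cD_N(P_1,\dots,P_N)-m(\mu)}\le C\Lambda^3\sqrt{d/N}.
\]
\end{enumerate}
\end{theorem}

Algorithm~\ref{alg:avg} applies this result to arbitrary vectors. Each client speaks at a rate proportional to the norm of its vector, so only the average norm matters. This suits generalized smoothness, under which the local gradients are controlled only on average.

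\begin{algorithm}[h]
\caption{Averaging by packets}\label{alg:avg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} scale $R$, accuracy $\eta$, and rate $\lambda=C_1d\Lambda^6R/\eta^2$ with a large universal $C_1$
\FOR{each client $i$ in parallel}
\STATE Draw $N_i\sim\mathrm{Poisson}(\lambda\norm{v_i}/n)$ and send $N_i$ independent packets of $v_i/\norm{v_i}$
\ENDFOR
\STATE The server puts the $N=\sum_iN_i$ packets in a uniformly random order $P_1,\dots,P_N$
\STATE \textbf{Output:} $\hat v=(N/\lambda)\,\cD_N(P_1,\dots,P_N)$, or $\hat v=0$ if $N=0$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound for averaging]\label{thm:avg}
For every norm and all $R\ge\eta>0$ there is a one-round protocol $\Avg_{R,\eta}$ with the following property. If the inputs are independent of its randomness and $\E\frac1n\sum_i\norm{v_i}\le R$, then $\E\norm{\hat v-\bar v}\le\eta$, and the cost is at most
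\[
Cd\,\min\Big\{\frac{R^2}{\eta^2}\,\Lambda^6\log(2nd),\;\; n\log\frac{2R}{\eta}\Big\}.
\]
\end{theorem}

\begin{theorem}[Lower bound for averaging]\label{thm:lower}
Fix any norm on $\R^d$ and $0<\epsilon\le c$. Every protocol with $\E\norm{\hat v-\bar v}\le\epsilon$ for all $v_1,\dots,v_n\in B$ has cost at least $cd\min\{n,\epsilon^{-2}\}$ on some input.
\end{theorem}

Together, these theorems show that averaging costs $\widetilde\Theta(d\min\{n,\epsilon^{-2}\})$ bits in every $d$-dimensional normed space. The number of clients that must be heard behaves differently. For large $n$ it is about $\epsilon^{-2}$ in $\ell_2$ and about $d\epsilon^{-2}$ in $\ell_1$.

\paragraph{Ideas of the proof.}
For $n\ge\epsilon^{-2}$, using the single level $2^j\approx\epsilon\sqrt n$ and averaging the messages costs $\widetilde O(n+d\sqrt n/\epsilon)$ bits. The difficulty is to remove the dependence on $n$. We do so by nonlinear decoding, in three steps.

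First, we recover a form of cancellation. Suppose that independent errors have norm at most $1$ and are subgaussian relative to the noise $aAZ$. Lemma~\ref{lem:absorb} implies that the sum of $N$ of them has expected norm $O(\Lambda\sqrt{aN})$. Either hypothesis alone gives only $N$ or $a\sqrt N$.

Second, we put a prior on $\mu$ and denoise each packet by its posterior mean. The errors at level $j$ then satisfy both hypotheses with $a\approx2^j$. Their effective variance is $2^j$ and their cost is $w/2^j$ bits, so the product is $w$ at every level.

Third, the denoisers depend on earlier packets, and the second step controls only certain conditional expectations of the estimation error. Averaging over all orders of the packets turns these into approximate polynomials, of degree $O(\Lambda)$, in the number of packets conditioned on. Extrapolation then bounds the error itself (Lemma~\ref{lem:bag}), and a minimax argument removes the prior.

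\section{Normalized Descent with Dyadic Gradient Tracking}

A normalized step has a fixed length, so the local gradients change by a controlled amount in each iteration. EF21 exploits this by compressing the difference between a gradient and a stored estimate. We also compress differences. Since packets are decoded jointly, a client cannot compute its own error and feed it back. We instead arrange the differences so that each estimate contains only logarithmically many errors. For $k\ge1$, let $\pi(k)$ be $k$ minus the largest power of two that divides $k$.

\begin{algorithm}[h]
\caption{Normalized descent with dyadic gradient tracking}\label{alg:opt}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0$, stepsize $\gamma$, batch size $b$, accuracy $\eta$, scales $R_k$, and a $\frac12$-net $\mathcal N$ of the unit ball of $\dnorm{\cdot}$, contained in that ball, with at most $5^d$ points
\FOR{$k=0,1,\dots,K-1$}
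\STATE Each client $i$ computes the average $v_i^k$ of $b$ fresh stochastic gradients at $x^k$
\STATE If $k=0$, the server obtains $g^0=\Avg_{R_0,\eta}\big((v_i^0)_i\big)$
\STATE If $k\ge1$, the server obtains $g^k=g^{\pi(k)}+\Avg_{R_k,\eta}\big((v_i^k-v_i^{\pi(k)})_i\big)$
\STATE The server broadcasts $u^k\in\arg\max_{u\in\mathcal N}\inp{g^k}{u}$, and all set $x^{k+1}=x^k-\gamma u^k$
\ENDFOR
\STATE \textbf{Output:} $\hat x$ drawn uniformly from $x^0,\dots,x^{K-1}$
\end{algorithmic}
\end{algorithm}

Put $L=L_0+L_1^2(\Delta+\delta)$ and $\zeta=\sqrt{L(\Delta+\delta)}$. For $0<\epsilon\le\sqrt{L\Delta}$, choose
\begin{equation}\label{eq:par}
\begin{gathered}
K=\Big\lceil\frac{256L\Delta}{\epsilon^2}\Big\rceil,\qquad
\gamma=\frac14\sqrt{\frac{\Delta}{LK}},\qquad
\epsilon_0=\gamma L,\qquad
\eta=\frac{\epsilon_0}{1+\lceil\log_2K\rceil},\\
b\ge\max\Big\{1,\frac{\mathsf T^2\sigma^2}{n\epsilon_0^2}\Big\},\qquad
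\sigma_b=\sigma\min\{1,\mathsf T/\sqrt b\},\\
R_0=16\zeta+2\sigma_b,\qquad
R_k=16\min\{(k-\pi(k))\epsilon_0,\;\zeta\}+2\sigma_b\quad(k\ge1).
\end{gathered}
\end{equation}

\begin{theorem}[Convergence and communication]\label{thm:opt}
Let Assumptions~\ref{as:lb}--\ref{as:var} hold in any norm. With the parameters \eqref{eq:par}, Algorithm~\ref{alg:opt} satisfies $\E\norm{\nabla f(\hat x)}\le\epsilon$. Each of its $K=O(L\Delta/\epsilon^2)$ iterations has one uplink round and one broadcast of $O(d)$ bits. The expected number of bits sent by all clients together is
\[
\widetilde O\Big(d\Big[Q+K\sqrt Q+K\min\Big\{n,\frac{\sigma_b^2}{\epsilon^2}\Big\}\Big]\Big),
\qquad Q=\min\Big\{n,\frac{\zeta^2}{\epsilon^2}\Big\},
\]
where $\widetilde O$ hides powers of logarithms of $n$, $d$ and $(\zeta+\sigma)/\epsilon$.
\end{theorem}

With exact gradients the bound is at most $\widetilde O(nd+\sqrt n\,dK)$. If also $\delta=O(\Delta)$, it is at most $\widetilde O(dK^{3/2})$, which depends on the number of clients only logarithmically. The constant $\mathsf T$ affects the batch size, but the noise never adds more than $\widetilde O(dK\sigma^2/\epsilon^2)$ bits. Each party stores $O(\log K)$ past vectors.

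\paragraph{Comparison with normalized error feedback.}
With a tuned stepsize, Theorem~1 of \citet{khirirat} gives $O(L\Delta/(\alpha\epsilon^2))$ iterations in the Euclidean norm, with the same $L$ as above. For Top-$k$ this amounts to order $ndL\Delta/\epsilon^2$ coordinates at every compression level. Algorithm~\ref{alg:opt} has the iteration count of the case $\alpha=1$ and, apart from the first round and logarithms, sends $\sqrt n$ times less.

\paragraph{Optimality of the tracking cost.}
In units of $\epsilon$, the local gradients move by $O(1)$ per iteration and stay within radius $O(\zeta/\epsilon)$, on average. The term $dK\sqrt Q$ is necessary for tracking such vectors, in every norm.

\begin{proposition}\label{prop:track}
Fix any norm and $C\le\varrho\le K$. Suppose that a protocol outputs estimates with $\E\|\hat v^k-\frac1n\sum_iv_i^k\|\le1$ for all $k\le K$, whenever $v_i^0=0$, $\|v_i^k-v_i^{k-1}\|\le1$ and $\|v_i^k\|\le\varrho$. Then its cost is at least $cdK\min\{\sqrt n,\varrho\}$ on some input, even if the clients know their trajectories in advance.
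\end{proposition}

This proposition does not cover optimization methods that avoid estimating the whole gradient.

\section{Conclusion and Future Works}

Up to logarithmic factors, averaging costs the same number of bits in all normed spaces of a given dimension. As a consequence, the $\sqrt n$-fold uplink saving known for Euclidean smooth problems extends to normalized methods in every norm under $(L_0,L_1)$-smoothness.

The main open problem is computational. Our encoder may take exponential time, and our decoder comes from a minimax argument. It would be valuable to attain the same rate in polynomial time, given an oracle for the norm. We also do not know whether any power of $\log d$ is needed, or whether a decoder that only adds up separately decoded messages can be optimal in every norm. Finally, the parameters \eqref{eq:par} use the problem constants, and an adaptive choice would be preferable.

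\appendix

\section{Lemmas}\label{app:lem}

Besides Fact~\ref{fact:ell}, we use two published results from convex geometry.

\begin{fact}[\citealp{mcmullen,vitale}]\label{fact:wills}
Every nonempty compact convex set $V\subset\R^d$ satisfies
\[
\E\exp\sup_{u\in V}\big(\inp uZ-|u|^2/2\big)\le\exp\,\E\sup_{u\in V}\inp uZ .
\]
\end{fact}

\begin{fact}[Quotient of subspace theorem; \citealp{milman}; \citealp{pisier}, Chapter 8]\label{fact:qs}
There are an integer $d'\ge d/2$, a subspace $F\subseteq\R^d$ and a linear map $U:F\to\R^{d'}$ such that $|Ux|\le C\norm x$ on $F$, and $U(F\cap B)$ contains the Euclidean unit ball of $\R^{d'}$.
\end{fact}

Mean estimation is invariant under linear changes of variables. In Appendices~\ref{app:lem} and~\ref{app:main} we may therefore assume that $A$ is the identity, so $\E\norm Z=1$ and $\E\dnorm Z\le w$. The identity $|x|=\sqrt{\pi/2}\,\E|\inp xZ|$ and duality give
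\begin{equation}\label{eq:cmp}
|x|\le2w\norm x,\qquad |x|\le2\dnorm x,\qquad \dnorm x\le2w|x|,\qquad \norm x\le2|x|.
\end{equation}

A random vector $r$ is \emph{$a$-subgaussian} if $\E e^{\inp hr}\le e^{a^2|h|^2/2}$ for all $h$. Such a vector is centered and has covariance at most $a^2$ times the identity. By Jensen's inequality, its conditional expectations are also $a$-subgaussian. The first lemma is standard.

\begin{lemma}\label{lem:info}
If $r$ is $a$-subgaussian, then $\E\big|\E[r\mid Y]\big|^2\le2a^2I(r;Y)$ for every random variable $Y$.
\end{lemma}
\begin{proof}
The Donsker--Varadhan inequality gives $\inp h{\E[r\mid Y]}\le\mathrm{KL}(P_{r\mid Y}\|P_r)+a^2|h|^2/2$ for all $h$. Take $h=\E[r\mid Y]/a^2$ and average over $Y$.
\end{proof}

The next lemma is a form of Pisier's $K$-convexity bound. For $|\rho|\le1$ write $T_\rho y(z)=\E\,y(\rho z+\sqrt{1-\rho^2}\,Z')$.

\begin{lemma}\label{lem:pisier}
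If $y:\R^d\to\R^d$ is measurable and $\dnorm y\le1$ everywhere, then for $0\le\rho\le1$,
\[
\E\dnorm{T_\rho y(Z)-\E y(Z)}\le C\Lambda\rho.
\]
\end{lemma}
\begin{proof}
Write $[g]=\E\dnorm{g(Z)}$. Let $y=\sum_{q\ge0}y_q$ be the Hermite expansion by degree. Then $y_0=\E y(Z)$, $T_\rho y=\sum_q\rho^qy_q$, and $\sum_q\E|y_q(Z)|^2\le4$ by \eqref{eq:cmp}. Put $D=J+2$ and $p(\rho)=\sum_{q\le D}\rho^qy_q$. For $|\rho|\le1/2$, orthogonality and \eqref{eq:cmp} give
\[
[T_\rho y-p(\rho)]\le4w|\rho|^{D+1}\le|\rho|.
\]
Since $[T_\rho y]\le1$, we have $[p(\rho)]\le3/2$ for $|\rho|\le1/2$. Apply Bernstein's inequality for polynomials to the composition of $p$ with each linear functional of norm one. For $|\rho|\le1/4$ it yields $[p'(\rho)]\le\frac32D(\frac14-\rho^2)^{-1/2}\le4D$. Hence $[T_\rho y-y_0]\le(4D+1)\rho$ for $0\le\rho\le1/4$. For $\rho>1/4$, use $[T_\rho y-y_0]\le2$.
\end{proof}

For $\tau>0$ define the potential
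\[
\Phi_\tau(\theta)=\E\norm{\theta+\tau Z}.
\]
It is convex, smooth and $1$-Lipschitz for $\norm\cdot$, with $\Phi_\tau(\theta)\ge\norm\theta$ and $\Phi_\tau(0)=\tau$. Let $y$ be a measurable selection of subgradients of $\norm\cdot$, so that $\dnorm y\le1$. Then
\[
\nabla\Phi_\tau(\theta)=\E\,y(\theta+\tau Z),\qquad
\nabla^2\Phi_\tau(\theta)=\tau^{-1}\E\big[y(\theta+\tau Z)Z^\top\big].
\]
The Hessian is positive semidefinite, with trace at most $\tau^{-1}\E\norm Z=1/\tau$. Therefore every centered $r$ satisfies
\begin{equation}\label{eq:crude}
\E\Phi_\tau(\theta+r)\le\Phi_\tau(\theta)+\frac{\E|r|^2}{2\tau}.
\end{equation}
Since $\Phi_\tau$ is $1$-Lipschitz in $\tau$, for real $\beta$ we also have
\begin{equation}\label{eq:gauss}
\E\Phi_\tau(\theta+\beta Z)=\Phi_{\sqrt{\tau^2+\beta^2}}(\theta)\le\Phi_\tau(\theta)+\frac{\beta^2}{2\tau}.
\end{equation}
The following lemma takes the place of the Euclidean variance identity. Its effective variance is the product of a bound in the given norm and a Euclidean subgaussian parameter.

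\begin{lemma}[Bounded subgaussian increments]\label{lem:absorb}
Let $r$ be $a$-subgaussian with $\norm r\le R$ almost surely. For all $\theta$ and $\tau>0$,
\[
\E\Phi_\tau(\theta+r)\le\Phi_\tau(\theta)+C\Lambda^2\,\frac{Ra}{\tau}.
\]
\end{lemma}
\begin{proof}
If $2a\ge\tau$, the Lipschitz property suffices. Assume $0<\rho:=2a/\tau<1$, and set
\[
Y=r+2aZ,\qquad r'=\E[r\mid Y].
\]
The vector $r'$ is again $a$-subgaussian and has norm at most $R$. We show that passing from $r$ to $r'$ lowers the expected potential only slightly, while it shrinks the Euclidean variance.

Let $G=\E\big[y(\theta+Y+\tau\sqrt{1-\rho^2}\,Z')\mid Y\big]$. It is a function of $Y$, so $\E\inp G{r-r'}=0$. For fixed $r$ we have $G=T_\rho y_r(Z)$, where $y_r(z)=y(\theta+r+\tau z)$ has Gaussian mean $\nabla\Phi_\tau(\theta+r)$. Convexity and Lemma~\ref{lem:pisier}, applied conditionally on $r$, give
\begin{align}
\E\Phi_\tau(\theta+r)-\E\Phi_\tau(\theta+r')
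&\le\E\inp{\nabla\Phi_\tau(\theta+r)-G}{r-r'}\notag\\
&\le2R\,\E\dnorm{\nabla\Phi_\tau(\theta+r)-G}\le C\Lambda Ra/\tau.\label{eq:onestep}
\end{align}
The Gaussian channel bound gives $I(r;Y)\le\E|r|^2/(8a^2)$. By Lemma~\ref{lem:info},
\[
\E|r'|^2\le\tfrac14\,\E|r|^2.
\]

Repeat the operation $r\mapsto r'$ a total of $J$ times with fresh noise, and call the result $r^*$. By \eqref{eq:cmp}, $\E|r|^2\le2wR\,\E|r|\le2wRa\sqrt d$. Since $4^J=w^2$ and $d\le w$, it follows that $\E|r^*|^2\le2Ra$. Adding the $J$ inequalities \eqref{eq:onestep} and applying \eqref{eq:crude} to $r^*$ proves the lemma.
\end{proof}

\begin{lemma}[Extrapolation weights]\label{lem:weights}
For all integers $t,D\ge1$ there are real numbers $\omega_{t,0},\dots,\omega_{t,t}$ such that $p(t)=\sum_{s=0}^t\omega_{t,s}\,p(s)$ for every polynomial $p$ of degree at most $D$, and
\[
\sum_s\omega_{t,s}^2\le\frac{32D^2}t,\qquad \sum_s|\omega_{t,s}|\le8D.
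\]
\end{lemma}
\begin{proof}
The second bound follows from the first by Cauchy--Schwarz. If $t<8D^2$, put all the weight on $s=t$. Otherwise let $p_*=\max_{[0,t]}|p|$. Markov's inequality for polynomials gives $|p'|\le2D^2p_*/t$ on $[0,t]$. So $|p|\ge p_*/2$ on a subinterval of length $t/(4D^2)\ge2$, which contains at least $t/(8D^2)$ integers. Thus $p(t)^2\le(32D^2/t)\sum_{s=0}^tp(s)^2$. Represent the linear functional $(p(0),\dots,p(t))\mapsto p(t)$ by a vector in $\R^{t+1}$ of the same norm.
\end{proof}

\section{Proof for Mean Estimation from Packets (Theorem~\ref{thm:main})}\label{app:main}

Let $\varphi_j$ be the density of $2^jZ$.

\subsection{Encoding a Packet}

Applying Fact~\ref{fact:wills} to $V=2^{-j}B$ gives
\[
W_j:=\int\sup_{v\in B}\varphi_j(x-v)\,dx=\E\exp\sup_{u\in V}\big(\inp uZ-|u|^2/2\big)\le\exp(w2^{-j}).
\]
For each level $j$, the shared randomness contains an infinite independent sequence of points with density $\sup_{u\in B}\varphi_j(x-u)/W_j$. The client draws $j$ and scans this sequence, accepting a point $x$ with probability $\varphi_j(x-v)/\sup_{u\in B}\varphi_j(x-u)$. The first accepted point has density $\varphi_j(x-v)$, and its index is geometric with mean $W_j$.

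The client sends $j$ and the index. The Elias code uses at most $2\log_2i+1$ bits for an index $i$, so by concavity the index takes at most $3w2^{-j}+1$ bits in expectation. Since $p_j\le2^j/w$, the expected total length is at most $3(J+1)+1+\lceil\log_2(J+1)\rceil\le C\Lambda$. This proves part (a).

\subsection{An Unbiased Score for a Known Distribution}

\begin{lemma}\label{lem:score}
For each distribution $\nu$ on $B$ there is a function $\xi_\nu$ from packets to $\R^d$ with the following properties.
\begin{enumerate}
\item[(i)] If $P$ is a packet of any fixed $v\in B$, then $\E\,\xi_\nu(P)=v-m(\nu)$.
\item[(ii)] If $P$ is a packet of $v\sim\nu$, then for all $\theta\in\R^d$, $h\in\R$ and $\tau>0$,
\[
\E\Phi_\tau\big(\theta+h\xi_\nu(P)\big)\le\Phi_\tau(\theta)+Cd\Lambda^4h^2/\tau.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Define denoisers by $F_0(x)=x$, $F_{J+1}(x)=m(\nu)$, and
\[
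F_j(x)=\frac{\int u\,\varphi_j(x-u)\,d\nu(u)}{\int\varphi_j(x-u)\,d\nu(u)}\in B\qquad(1\le j\le J).
\]
Set
\[
\xi_\nu(j,x)=\frac1{p_j}\Big(F_j(x)-\E F_{j+1}\big(x+\sqrt3\,2^jZ'\big)\Big).
\]
Since $2^jZ+\sqrt3\,2^jZ'$ has the law of $2^{j+1}Z$, the expectation in (i) is the telescoping sum
\[
\sum_{j=0}^J\big(\E F_j(v+2^jZ)-\E F_{j+1}(v+2^{j+1}Z)\big)=v-m(\nu).
\]

For (ii), let $v\sim\nu$ and $r_j=F_j(v+2^jZ)-v$. We claim that for $0\le j\le J+1$ and all real $\beta$,
\begin{equation}\label{eq:level}
\E\Phi_\tau(\theta+\beta r_j)\le\Phi_\tau(\theta)+C\Lambda^22^j\beta^2/\tau.
\end{equation}
For $j=0$ this is \eqref{eq:gauss}. For $j\ge1$ we have $\norm{r_j}\le2$, so by Lemma~\ref{lem:absorb} it suffices to show that $r_j$ is $2^{j+1}$-subgaussian. For $j=J+1$ this follows from Hoeffding's lemma and $|v|\le2w$.

For $1\le j\le J$, put $X=v+2^jZ$, and let $v'$ be a conditionally independent copy of $v$ given $X$. The pairs $(v,X)$ and $(v',X)$ have the same law. Hence $\widetilde Z=2^{-j}(X-v')$ is standard Gaussian, and $v'-v=2^j(Z-\widetilde Z)$. Although $Z$ and $\widetilde Z$ are dependent, Cauchy--Schwarz gives, for every $u\in\R^d$,
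\[
\E e^{\inp u{v'-v}}\le\big(\E e^{2^{j+1}\inp uZ}\big)^{1/2}\big(\E e^{-2^{j+1}\inp u{\widetilde Z}}\big)^{1/2}=e^{4^{j+1}|u|^2/2}.
\]
As $r_j=\E[v'-v\mid v,X]$, the claim \eqref{eq:level} follows.

On level $j$, the score is a conditional expectation of $(r_j-r_{j+1})/p_j$, with the two noises coupled as in its definition. By convexity, the expectation in (ii) is at most
\[
\sum_{j=0}^J\frac{p_j}2\Big[\E\Phi_\tau\Big(\theta+\frac{2h}{p_j}r_j\Big)+\E\Phi_\tau\Big(\theta-\frac{2h}{p_j}r_{j+1}\Big)\Big]
\le\Phi_\tau(\theta)+\frac{C\Lambda^2h^2}\tau\sum_{j=0}^J\frac{2^j}{p_j}.
\]
The last sum is at most $2w(J+1)\le Cd\Lambda^2$.
\end{proof}

\subsection{Decoding under a Prior}

Let $\mu$ be drawn from a prior supported on finitely many distributions on $B$, and write $m=m(\mu)$. Given $\mu$, let $P_1,\dots,P_N$ be independent packets of independent samples from $\mu$. Let $\cF_t$ be generated by $P_1,\dots,P_t$, and put
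\[
\nu_t=\E[\mu\mid\cF_t],\qquad \hat m_t=m(\nu_t)=\E[m\mid\cF_t].
\]
By Bayes' formula, $\hat m_t$ is a symmetric function of $P_1,\dots,P_t$. Expectations in this subsection include the prior.

\begin{lemma}\label{lem:weak}
For $0\le s<N$ and deterministic real numbers $h_s,\dots,h_{N-1}$,
\[
\E\Big\|\sum_{t=s}^{N-1}h_t\,\E[\hat m_t-m\mid\mu,\cF_s]\Big\|\le C\Lambda^2\sqrt d\,\Big(\sum_th_t^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $S=\sum_{t=s}^{N-1}h_t\,\xi_{\nu_t}(P_{t+1})$. Given $\cF_t$, the packet $P_{t+1}$ has the law of a packet of a sample from $\nu_t$. Applying Lemma~\ref{lem:score}(ii) conditionally, one term at a time, gives
\[
\E\norm S\le\E\Phi_\tau(S)\le\tau+\frac{Cd\Lambda^4}\tau\sum_th_t^2.
\]
Optimizing $\tau$ bounds $\E\norm S$ by the right-hand side of the lemma.

Given both $\mu$ and $\cF_t$, the packet $P_{t+1}$ comes from $\mu$. Lemma~\ref{lem:score}(i) therefore gives $\E[\xi_{\nu_t}(P_{t+1})\mid\mu,\cF_t]=m-\hat m_t$. So the sum in the statement equals $-\E[S\mid\mu,\cF_s]$, and Jensen's inequality completes the proof.
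\end{proof}

Lemma~\ref{lem:weak} conditions all terms on the same first $s$ packets. The estimation error corresponds instead to the choice $s=t$ in each term. To pass from one to the other, let $\mathsf S$ denote averaging over all $N!$ permutations of the packets, with $\mu$ held fixed. By exchangeability, $\E\norm{\mathsf SX}\le\E\norm X$ for every integrable function $X$ of $\mu$ and the packets.

\begin{lemma}[Bagged posterior mean]\label{lem:bag}
Let $N\ge4$ and $M=\lfloor N/4\rfloor$. The estimator $\hat m=\frac1M\sum_{t=M+1}^{2M}\mathsf S\hat m_t$ is a function of the packets, takes values in $B$, and satisfies
\[
\E\norm{\hat m-m}\le C\Lambda^3\sqrt{d/N}.
\]
\end{lemma}
\begin{proof}
Throughout, $M<t\le2M$. For $0\le s\le t$ define
\[
G_t(s)=\mathsf S\,\E[\hat m_t-m\mid\mu,\cF_s],
\qquad\text{so that}\qquad \hat m-m=\frac1M\sum_tG_t(t).
\]

\emph{Step 1: $G_t$ is close to a polynomial of low degree.} Condition on $\mu$, so that the packets are independent and identically distributed. The Hoeffding decomposition of the symmetric function $\hat m_t-m$ is
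\[
\hat m_t-m=\sum_{q=0}^t\ \sum_{V\subseteq\{1,\dots,t\},\,|V|=q}\phi_{t,q}(P_V).
\]
Here each kernel $\phi_{t,q}$ depends on $\mu$, is symmetric, and has mean zero in each of its arguments. Terms indexed by distinct subsets are orthogonal. Conditioning on $\cF_s$ retains exactly the sets $V\subseteq\{1,\dots,s\}$. Hence
\[
G_t(s)=\sum_{q=0}^t\binom sq\bar\phi_{t,q},\qquad
\bar\phi_{t,q}=\binom Nq^{-1}\sum_{V\subseteq\{1,\dots,N\},\,|V|=q}\phi_{t,q}(P_V).
\]
Let $D=3J$. The terms with $q\le D$ form a polynomial in $s$ of degree at most $D$. Let $H_t(s)$ be the sum of the other terms. Orthogonality and $\binom tq/\binom Nq\le(t/N)^q\le2^{-q}$ give
\[
\E|H_t(s)|^2=\sum_{D<q\le t}\frac{\binom sq^2}{\binom Nq}\,\E|\phi_{t,q}|^2
\le2^{-D}\sum_{q=0}^t\binom tq\E|\phi_{t,q}|^2=w^{-3}\,\E|\hat m_t-m|^2.
\]
The posterior mean minimizes the Euclidean mean squared error. Compare it with the plain average of the vectors in the first $t$ packets. Given $\mu$, these vectors are independent, have mean $m$, and have second moment at most $4w^2+dw^2\le5w^3$. Thus $\E|\hat m_t-m|^2\le5w^3/t$, and by \eqref{eq:cmp},
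\begin{equation}\label{eq:tail}
\E\norm{H_t(s)}\le2\sqrt{5/M}.
\end{equation}

\emph{Step 2: extrapolation.} Apply Lemma~\ref{lem:weights} to each coordinate of the polynomial $G_t-H_t$:
\[
G_t(t)=\sum_{s=0}^t\omega_{t,s}G_t(s)+\Big(H_t(t)-\sum_{s=0}^t\omega_{t,s}H_t(s)\Big).
\]
By \eqref{eq:tail}, the bracket has expected norm at most $CD/\sqrt M$. Set $\omega_{t,s}=0$ for $s>t$. Average over $t$ and exchange the two sums. For each fixed $s$, use the contraction property of $\mathsf S$ and Lemma~\ref{lem:weak}, with $h_t=\omega_{t,s}$ for $M<t\le2M$ and $h_t=0$ otherwise. This gives
\[
\E\norm{\hat m-m}\le\frac{C\Lambda^2\sqrt d}M\sum_{s=0}^{2M}\Big(\sum_t\omega_{t,s}^2\Big)^{1/2}+\frac{CD}{\sqrt M}.
\]
By Cauchy--Schwarz, the sum over $s$ is at most
\[
\Big((2M+1)\sum_{t=M+1}^{2M}\frac{32D^2}t\Big)^{1/2}\le10D\sqrt M.
\]
Since $D\le C\Lambda$ and $M\ge N/8$, the lemma follows.
\end{proof}

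\subsection{Proof of Theorem~\ref{thm:main}(b)}

For $N<4$ the zero decoder suffices. Let $N\ge4$, and let $\epsilon_N$ be the bound in Lemma~\ref{lem:bag}. Fix a probability measure $\mathbb P_0$ with a positive density on $(\{0,\dots,J\}\times\R^d)^N$. For every $\mu$, the law of the packets is absolutely continuous with respect to $\mathbb P_0$. The measurable $B$-valued decoders form a bounded, closed and convex subset of $L^2(\mathbb P_0;\R^d)$, which is therefore weakly compact.

The risk $\mathcal R(g,\mu)=\E_\mu\norm{g-m(\mu)}$ is convex in the decoder $g$. The set
\[
\mathcal G_\mu=\{g:\mathcal R(g,\mu)\le2\epsilon_N\}
\]
is closed in $L^2$, by passing to an almost everywhere convergent subsequence and using bounded convergence. Being convex, it is weakly closed.

Take finitely many distributions $\mu_1,\dots,\mu_k$. The set of $z\in\R^k$ for which some decoder has $\mathcal R(g,\mu_i)\le z_i$ for all $i$ is convex. Suppose it were disjoint from $(-\infty,2\epsilon_N)^k$. A separating hyperplane would then give a prior on $\mu_1,\dots,\mu_k$ under which every decoder has average risk at least $2\epsilon_N$, contradicting Lemma~\ref{lem:bag}. So every finite family of the sets $\mathcal G_\mu$ has a common point. By weak compactness, some decoder $\cD_N$ belongs to all of them. \qed

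\section{Proofs for Averaging and Tracking}

\subsection{Proof of Theorem~\ref{thm:avg}}

We give one protocol for each term of the minimum, and $\Avg_{R,\eta}$ runs the one with the smaller bound.

The first is Algorithm~\ref{alg:avg}. Fix the inputs and let $r=\frac1n\sum_i\norm{v_i}$. If $r=0$, the output is exact. Otherwise $N$ is Poisson with mean $\lambda r$. Given $N$, the shuffled packets are independent packets of samples from the distribution $\mu$ that puts mass $\norm{v_i}/(nr)$ on $v_i/\norm{v_i}$. Since $\bar v=r\,m(\mu)$ and $\norm{m(\mu)}\le1$, Theorem~\ref{thm:main}(b) gives
\[
\E\norm{\hat v-\bar v}\le\frac{C\Lambda^3\sqrt d\;\E\sqrt N+\E|N-\lambda r|}\lambda\le C\Lambda^3\sqrt{\frac{dr}\lambda}\le\eta\sqrt{\frac rR},
\]
provided that $C_1$ is large enough. Averaging over the inputs gives error at most $\eta$, by concavity. To describe the transcript, precede each packet by a flag bit and the index of its sender, and end with a stop bit. By Theorem~\ref{thm:main}(a), the cost is at most $C\lambda R\log(2nd)$.

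In the second protocol all clients speak, in a fixed order. Client $i$ sends $q_i=1+\lfloor\norm{v_i}/\eta\rfloor$, followed by the point nearest to $v_i$ in a fixed $\eta$-net of $q_i\eta B$ with at most $(1+2q_i)^d$ points. The average of these points is within $\eta$ of $\bar v$. Client $i$ uses at most $Cd\log(2+\norm{v_i}/\eta)$ bits, and concavity bounds the expected total by $Cnd\log(2R/\eta)$. \qed

\subsection{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:track}}

Take $d'$, $F$ and $U$ from Fact~\ref{fact:qs}. For each $z\in\{\pm1\}^{d'}$ choose $\psi(z)\in F\cap B$ with $U\psi(z)=z/\sqrt{d'}$.

\begin{lemma}\label{lem:hard}
There is a universal $c_0\in(0,1]$ with the following property. Let $z_1,\dots,z_\ell$ be independent uniform sign vectors that remain independent given a random variable $\Pi$. Put $\bar\psi=\frac1\ell\sum_i\psi(z_i)$. If a function $\hat\psi$ of $\Pi$ satisfies $\E\|\hat\psi-\bar\psi\|\le c_0/\sqrt\ell$, then $I(z_1,\dots,z_\ell;\Pi)\ge d'\ell/4$.
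\end{lemma}
\begin{proof}
Suppose that the information is smaller. Put $r_i=(z_i-\E[z_i\mid\Pi])/\sqrt{d'}$ and $S=\sum_ir_i$. Given $\Pi$, the $r_i$ are independent and centered, with $|r_i|\le2$. Hence $\E|S|^4\le48\ell^2$. The concatenation of the $z_i$ is $1$-subgaussian, so Lemma~\ref{lem:info} gives
\[
\E|S|^2=\ell-\frac1{d'}\sum_i\E\big|\E[z_i\mid\Pi]\big|^2\ge\frac\ell2.
\]
By H\"older's inequality, $\E|S|\ge(\E|S|^2)^{3/2}(\E|S|^4)^{-1/2}\ge\sqrt\ell/20$. On the other hand, $S/\ell=U(\bar\psi-\E[\bar\psi\mid\Pi])$, and so
\[
\E|S|/\ell\le C\,\E\norm{\bar\psi-\E[\bar\psi\mid\Pi]}\le2C\,\E\|\bar\psi-\hat\psi\|\le2Cc_0/\sqrt\ell.
\]
The two bounds are incompatible when $c_0$ is small.
\end{proof}

In both proofs we choose $1\le\ell\le n$ and form $\ell$ groups of $\lfloor n/\ell\rfloor$ clients. Clients in one group receive the same input, different groups receive independent inputs, and the remaining clients receive zero. The groups make up a fraction $\kappa\in[\frac12,1]$ of the clients. Let $\Pi$ consist of the transcript and the shared randomness. Given the shared randomness, the probability of a transcript is a product of factors that each depend on one client's input. So the inputs of the groups remain independent given $\Pi$. Moreover, their mutual information with $\Pi$ is at most the cost of the protocol.

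\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell=\min\{n,\lfloor c_0^2/(4\epsilon^2)\rfloor\}$, and give group $i$ the vector $\psi(z_i)$. Then $\bar v=\kappa\bar\psi$, so $\hat v/\kappa$ estimates $\bar\psi$ with expected error at most $2\epsilon\le c_0/\sqrt\ell$. By Lemma~\ref{lem:hard}, the average cost is at least $d\ell/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
Let $\ell=\min\{n,\lfloor(c_0\varrho/8)^2\rfloor\}$ and $t=\lceil2\sqrt\ell/c_0\rceil\le\varrho/2$. Split the time into $\lfloor K/(2t)\rfloor$ epochs of length $2t$, and keep the vectors at zero afterwards. In epoch $e$, group $i$ moves along a segment from $0$ to $t\psi(z_i^e)$ and back, where all sign vectors are independent. The estimate at the turning point, divided by $\kappa t$, has expected error at most $2/t\le c_0/\sqrt\ell$. By Lemma~\ref{lem:hard}, $\Pi$ carries information at least $d\ell/8$ about each epoch. Since the epochs are independent, the total information is at least the sum of these amounts, which is at least $cdK\sqrt\ell$.
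\end{proof}

\section{Convergence Proof for Algorithm~\ref{alg:opt} (Theorem~\ref{thm:opt})}

Write $\ell_i(x)=L_0+L_1\norm{\nabla f_i(x)}$ and $h_i(x)=f_i(x)-f_i^{\inf}$. The following estimates are standard in the Euclidean case; see Lemmas 1 and 2 of \citet{khirirat}.

\begin{lemma}\label{lem:smooth}
Under Assumptions~\ref{as:lb} and~\ref{as:sm}, if $L_1\dnorm{y-x}\le1/2$, then
\begin{gather}
\norm{\nabla f_i(y)-\nabla f_i(x)}\le2\ell_i(x)\dnorm{y-x},\label{eq:lip}\\
f_i(y)\le f_i(x)+\inp{\nabla f_i(x)}{y-x}+\ell_i(x)\dnorm{y-x}^2.\label{eq:desc}
\end{gather}
Moreover, $\norm{\nabla f_i}^2\le4h_i\ell_i$ and $\ell_i\le2L_0+4L_1^2h_i$ everywhere.
\end{lemma}
\begin{proof}
Let $\ell_*$ be the maximum of $\ell_i$ on $[x,y]$. Assumption~\ref{as:sm} gives $\ell_*\le\ell_i(x)+L_1\ell_*\dnorm{y-x}$, so $\ell_*\le2\ell_i(x)$. This proves \eqref{eq:lip}, and integration gives \eqref{eq:desc}. A steepest descent step of length $\norm{\nabla f_i(x)}/(2\ell_i(x))$ is admissible in \eqref{eq:desc} and lowers $f_i$ by at least $\norm{\nabla f_i(x)}^2/(4\ell_i(x))$. This proves the third claim. The last one follows from $\ell_i\le L_0+2L_1\sqrt{h_i\ell_i}\le L_0+\ell_i/2+2L_1^2h_i$.
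\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The choice \eqref{eq:par} gives $\gamma L_1\le1/4$, $\gamma^2LK=\Delta/16$, $\epsilon/65\le\epsilon_0\le\epsilon/64$, and $R_k\ge\eta$. Let $\Delta_k=\E[f(x^k)-f^{\inf}]$. We prove by induction that $\Delta_k\le2\Delta$ for all $k\le K$. This holds for $k=0$. Assume that it holds up to some $k<K$.

\emph{Step 1: the scales are valid.} For $t\le k$ we have $\E\frac1n\sum_ih_i(x^t)=\Delta_t+\delta\le2(\Delta+\delta)$. Lemma~\ref{lem:smooth} and Cauchy--Schwarz give
\begin{equation}\label{eq:avgbounds}
\E\frac1n\sum_i\ell_i(x^t)\le8L,\qquad \E\frac1n\sum_i\norm{\nabla f_i(x^t)}\le8\zeta.
\end{equation}
By \eqref{eq:lip}, one step changes the local gradients by at most $16\gamma L=16\epsilon_0$ in expected average norm. The minibatch errors satisfy $\E\|v_i^t-\nabla f_i(x^t)\|\le\sigma_b$. The triangle inequality now shows, for every $t\le k$, that the inputs to the $t$-th call of $\Avg$ have expected average norm at most $R_t$. Each call uses fresh randomness, so Theorem~\ref{thm:avg} applies to it.

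\emph{Step 2: the estimate is accurate.} The chain $k,\pi(k),\pi(\pi(k)),\dots,0$ has at most $1+\lceil\log_2K\rceil$ elements. Along it, the exact averages telescope to $\frac1n\sum_iv_i^k$, and each call contributes expected error at most $\eta$. Thus
\[
\E\norm{g^k-\nabla f(x^k)}\le\epsilon_0+\frac{\mathsf T\sigma}{\sqrt{nb}}\le2\epsilon_0.
\]

\emph{Step 3: descent.} The net property gives $\inp{g^k}{u^k}\ge\frac12\|g^k\|$, and hence
\[
\inp{\nabla f(x^k)}{u^k}\ge\tfrac12\norm{\nabla f(x^k)}-\tfrac32\norm{g^k-\nabla f(x^k)}.
\]
Averaging \eqref{eq:desc} over the clients and using \eqref{eq:avgbounds}, we obtain
\begin{equation}\label{eq:rec}
\Delta_{k+1}\le\Delta_k-\frac\gamma2\,\E\norm{\nabla f(x^k)}+11\gamma^2L.
\end{equation}
The same inequality holds at all earlier steps. So $\Delta_{k+1}\le\Delta+11\gamma^2LK\le2\Delta$, which completes the induction. Summing \eqref{eq:rec} over $k<K$ gives
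\[
\E\norm{\nabla f(\hat x)}\le\frac{4\Delta}{\gamma K}=16\sqrt{\frac{L\Delta}K}\le\epsilon.
\]

\emph{Step 4: communication.} A broadcast names a point of $\mathcal N$ and takes $O(d)$ bits. Put $Q_\sigma=\min\{n,\sigma_b^2/\epsilon^2\}$. By Theorem~\ref{thm:avg}, the initial call costs $\widetilde O(d(Q+Q_\sigma))$. A call with $k-\pi(k)=2^j$ costs $\widetilde O(d(\min\{4^j,Q\}+Q_\sigma))$, and there are at most $K2^{-j}$ such calls. The claimed total follows from $\sum_{j\ge0}2^{-j}\min\{4^j,Q\}\le4\sqrt Q$.
\end{proof}

\end{document}
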